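# Which Interaction Indices Solve a Least Squares Problem? A Classification and a Proof of the KernelSHAP-IQ Conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value and the Banzhaf interaction index are both leading coefficients of a weighted least squares (WLS) fit to a game. We determine all cardinal-probabilistic interaction indices with this property. Such an index of order $s$ is described by a probability measure on $[0,1]$. It arises from a WLS fit of degree $s$, for every number of players, if and only if the measure is a point mass or a $\mathrm{Beta}(a,b)$ law with $a,b\in\{1,\dots,s-1\}\cup[s,\infty)$ and $a+b\ge s$. Asymmetric and infinite weights are allowed. In particular, the Shapley-Taylor index is a WLS fit at every order, whereas the Shapley interaction index qualifies only for $s\le2$. For its higher orders, we prove both conjectures underlying the KernelSHAP-IQ estimator and extend the constrained WLS characterization of the Shapley value. Our main tool is the coalition-wise representation of interaction indices that was introduced for sampling in SHAP-IQ.

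## 1 Introduction

The Shapley value (SV) has two classical descriptions. It is an average of marginal contributions, and it is the best additive approximation of a game under suitable weights [1]. The second description is the basis of KernelSHAP [12].

Most interaction indices generalize the first description. Examples are the Shapley Interaction Index (SII) [10] and the Shapley-Taylor Interaction Index (STI) [18]. Whether they also admit the second is much less clear. For SII, Fumagalli et al. [7] call this a long-standing open problem. They solved it for pairs and stated two conjectures for higher orders, on which their estimator KernelSHAP-IQ rests.

We prove these conjectures and answer the general question of which indices are leading coefficients of a WLS fit. Our starting point is the key idea of SHAP-IQ [6]: an interaction score is a single sum over all coalitions $T$, with a weight that depends only on $|T|$ and $|T\cap S|$. There, this lets one sample update every score. We use it for a structural purpose. A WLS coefficient is also a sum over all coalitions, and its weight is a kernel times a polynomial. Comparing the two sums term by term determines both the kernel and the index.

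**Contribution.**

- We classify the cardinal-probabilistic interaction indices that are leading coefficients of a WLS fit (Theorem 4.1) and give their weights (Theorem 4.2).
- We show that the whole STI is a WLS fit (Corollary 4.3). It belongs to a family of $s(s+1)/2$ fits that satisfy the Shapley axioms (Theorem 4.4).
- We decide the case of SII for every order and every number of players (Theorem 4.5).
- We characterize SII of any order by a constrained WLS problem (Theorem 4.7) and prove both KernelSHAP-IQ conjectures (Theorem 4.8). We also show that no size-dependent kernel removes their boundary correction (Proposition 4.9).

## 2 Related Work

Charnes et al. [1] found the WLS characterization of the SV, and Ruiz et al. [17] studied the efficient values obtained from other kernels. Uniform weights lead to the Banzhaf value and its interaction index [11, 9]. Fits under general measures were studied in [4], and product measures give the weighted Banzhaf indices [13].

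The closest work on the classification is by Tsai et al. [20]. They showed that finite weights for which the fits satisfy linearity, symmetry and the dummy axiom form a two-parameter family. They also defined the Faithful Shapley Interaction Index (FSI) by placing infinite weight on the empty and the grand coalition. Accordingly, we claim no novelty for the sufficiency of point masses, of the range $a,b>s$, or of $a=b=s$. The new parts are the remaining cases and the converse. Our converse assumes nothing about the lower-order coefficients or the symmetry of the weights.

SHAP-IQ [6] concerns Monte Carlo estimation, and only remarks that WLS forms for SII and STI seem unlikely. KernelSHAP-IQ [7] fits one order at a time and proves that this recovers SII for $s\le2$. Its authors already noticed that their kernel is a common factor of the SHAP-IQ weights. The method remains a standard baseline [19], and we know of no proof of its conjectures. Other recent work recovers the SV from higher-order fits [16, 8], or projects pairwise SII estimates onto their known row sums [21].

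We borrow three classical ideas: symmetrization of polynomials [15], the characterization of Beta priors by linear posterior means [3], and discrete harmonics [2]. We prove the versions that we need.

## 3 Interaction Indices and Weighted Least Squares

**Notations.** A game is a function $\nu$ on the subsets of $D=\{1,\dots,d\}$. We fix an order $1\le s\le d$, and $S$ always denotes a set of size $s$. For a coalition $T$, put $t=|T|$, $\ell=|T\cap S|$, $z_i=\mathbf 1(i\in T)$ and $z_R=\prod_{i\in R}z_i$. The coalitions of one size form a *layer*, and $\mathcal T_s=\{T:s\le t\le d-s\}$.

Let $\mathcal A_s$ be the span of the $z_R$ with $|R|\le s$. It contains every polynomial of degree at most $s$ in the $z_i$. The coefficients of the $z_S$ are called *leading*. We write $x^{(j)}=x(x+1)\cdots(x+j-1)$, and $\delta^\nu_R(T)=\sum_{L\subseteq R}(-1)^{|R|-|L|}\nu(T\cup L)$ for $T\subseteq D\setminus R$.

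**Definition 3.1 (Cardinal-probabilistic interaction index [5]).** For a probability measure $\xi$ on $[0,1]$, let
$$I^\xi_\nu(S)=\sum_{T\subseteq D\setminus S}m(t)\,\delta_S^\nu(T),\qquad m(t)=\int p^t(1-p)^{d-s-t}\,d\xi(p).$$

SII corresponds to $\mathrm{Beta}(1,1)$. The top orders of STI and FSI correspond to $\mathrm{Beta}(1,s)$ and $\mathrm{Beta}(s,s)$. If $g\in\mathcal A_s$, then $\delta_S^g$ is constant, so
$$I^\xi_g(S)\text{ is the coefficient of }z_S\text{ in }g.\tag{1}$$

**Theorem 3.2 (SHAP-IQ representation [6]).** For every game,
$$I^\xi_\nu(S)=\sum_{T\subseteq D}\nu(T)\gamma_S(T),\qquad \gamma_S(T)=(-1)^{s-\ell}m(t-\ell).$$

This follows by expanding the discrete derivatives. We write $\gamma(T)$ for the vector $(\gamma_S(T))_S$.

### 3.1 Faithful Indices

Given weights $w(T)>0$, let $L_w\nu$ be the vector of leading coefficients of
$$\operatorname*{arg\,min}_{g\in\mathcal A_s}\ \sum_{T\subseteq D}w(T)\big(\nu(T)-g(T)\big)^2 .$$

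**Definition 3.3.** The index $I^\xi$ is *faithful on $d$ players* if there are positive weight functions $w_1,w_2,\dots$ such that $L_{w_j}\nu\to I^\xi_\nu$ for every game $\nu$.

The name follows [20]. Limits are needed already for the SV. They cover fits constrained to be exact on prescribed coalitions (Lemma A.1).

### 3.2 KernelSHAP-IQ and Its Conjectures

Let $d\ge2s$ and $\nu(\emptyset)=0$. Let $B_j$ be the Bernoulli numbers, with $B_1=-1/2$. KernelSHAP-IQ [7] uses the following objects.

- The matrix $X_s$ has entries $(X_s)_{TS}=\sum_{r=1}^{\ell}\binom{\ell}{r}B_{s-r}$.
- The residual is $y_s=\nu-\sum_{k=1}^{s-1}X_k\phi_k$, where $\phi_k$ is the vector of SII scores of order $k$. The game $y_s^+$ equals $y_s$ on $\mathcal T_s$ and zero elsewhere.
- The diagonal matrix $W_s$ has entries $\mu_s(t)=\binom{d-2s}{t-s}^{-1}$ on $\mathcal T_s$ and $M$ elsewhere.

With $\gamma$ the weights of SII, the two conjectures of [7, Section 3.2] read
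$$\lim_{M\to\infty}\big((X_s^\top W_sX_s)^{-1}\big)_{SS'}=\frac{(-1)^{s-|S\cap S'|}}{d-s+1}\binom{d-s}{s-|S\cap S'|}^{-1},\tag{C1}$$
$$I^{\rm SII}_\nu=\sum_{T\notin\mathcal T_s}y_s(T)\gamma(T)+\lim_{M\to\infty}\operatorname*{arg\,min}_{\phi}\big\|W_s^{1/2}(y_s^+-X_s\phi)\big\|^2.\tag{C2}$$

## 4 Least Squares Characterizations of any Order

We first classify the faithful indices (Section 4.1) and apply the result to STI and SII (Section 4.2). We then treat higher-order SII (Section 4.3). The proofs are in the appendix.

### 4.1 Classification of Faithful Indices

Put $\Lambda_s=\{1,\dots,s-1\}\cup[s,\infty)$.

**Theorem 4.1 (Classification).** For $s\ge1$ and a probability measure $\xi$ on $[0,1]$, the following are equivalent.

1. $I^\xi$ is faithful on $d$ players for every $d\ge s$.
2. $I^\xi$ is faithful on $d$ players for infinitely many $d$.
3. $\xi$ is a point mass, or $\xi=\mathrm{Beta}(a,b)$ with $a,b\in\Lambda_s$ and $a+b\ge s$.

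Each restriction has its own source. The Beta form is forced because $\gamma_S$ must be a kernel times a polynomial of degree $s$. The set $\Lambda_s$ is forced because the kernel must be nonnegative. The inequality $a+b\ge s$ comes from the signs of $\sum_S\gamma_S(T)$, the sum that defines s-efficiency in [6].

**Theorem 4.2 (Explicit weights).** Let $a,b\in\Lambda_s$ with $a+b>s$, and put
$$w(t)=\Gamma(t+a-s)\,\Gamma(d-t+b-s),$$
with $w(t)=\infty$ at a pole. For every $\nu$, there is a unique $g\in\mathcal A_s$ that agrees with $\nu$ wherever $w=\infty$ and, subject to this, minimizes $\sum_{T:\,w(t)<\infty}w(t)(\nu(T)-g(T))^2$. Its leading coefficients are $I^{\mathrm{Beta}(a,b)}_\nu$.

If $a+b=s$, these constraints cannot always be met. Appendix B.1 shows how to balance the infinite weights in that case.

### 4.2 Consequences for STI and SII

**Corollary 4.3 (STI is a WLS fit).** The STI scores of all orders $1,\dots,s$, for maximum order $s$, are the coefficients of the $g\in\mathcal A_s$ that minimizes
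$$\sum_{T:\ s\le t<d}\binom{d-s-1}{t-s}^{-1}\big(\nu(T)-g(T)\big)^2\quad\text{subject to } g(T)=\nu(T)\text{ for }t<s\text{ and }t=d.$$

**Theorem 4.4 (Efficient fits).** Let $a,b\in\{1,\dots,s\}$ with $a+b>s$. The coefficients of orders $1,\dots,s$ of the fit in Theorem 4.2 satisfy linearity, symmetry, efficiency and the dummy axiom. These $s(s+1)/2$ indices are distinct for $d\ge s+2$.

The parameters form a triangle with STI and FSI at two of its corners. This does not contradict the uniqueness of FSI in [20], where infinite weights are permitted only at $\emptyset$ and $D$.

**Theorem 4.5 (SII).** SII of order $s$ is faithful on $d$ players if and only if $s\le2$ or $d\le s+1$.

### 4.3 Higher-Order SII and the KernelSHAP-IQ Conjectures

By Theorem 4.5, higher-order SII requires a different kind of problem. In this subsection $d\ge 2s$, and $\gamma$ refers to SII. For a vector $\phi=(\phi(S))_S$, write $U\phi=\sum_S\phi(S)z_S$. Let
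$$H=\Big\{\phi:\ \sum_{i\notin R}\phi(R\cup\{i\})=0\text{ for all }|R|=s-1\Big\},$$
and let $\Pi$ be the orthogonal projection onto $H$.

**Theorem 4.6 (The SHAP-IQ weights are projections).** For $T\in\mathcal T_s$,
$$\gamma(T)=\frac{\mu_s(t)}{d-2s+1}\,\Pi\,\big(\mathbf 1(S\subseteq T)\big)_S .$$

**Theorem 4.7 (Constrained WLS for SII).** The vector $I^{\rm SII}_\nu$ is the unique minimizer of
$$E(\phi)=\sum_{T\in\mathcal T_s}\mu_s(t)\big(\nu(T)-U\phi(T)\big)^2$$
subject to
$$\sum_{i\notin R}\phi(R\cup\{i\})=\delta_R^\nu(D\setminus R)-\delta_R^\nu(\emptyset)\qquad\text{for all }|R|=s-1.\tag{2}$$
Moreover, every feasible $\phi$ satisfies $E(\phi)=E(I^{\rm SII}_\nu)+(d-2s+1)\|\phi-I^{\rm SII}_\nu\|^2$.

For $s=1$, condition (2) is efficiency and we recover [1]. At every order, the constraints involve only coalitions that the objective omits.

**Theorem 4.8.** Conjectures (C1) and (C2) hold for all $s\ge1$ and $d\ge2s$. The limiting matrix in (C1) is $\Pi/(d-2s+1)$.

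For $s\le2$, regressing $y_s$ itself on $X_s$ gives SII without a correction term [7]. This does not extend to higher orders, even with another kernel.

**Proposition 4.9.** Let $s\ge3$ and $d\ge2s+3$. There is a game with $\nu(\emptyset)=0$ and vanishing SII of order $s$ such that, for all positive weights depending only on $t$, the WLS regression of $y_s$ on $X_s$ has a coefficient of at least $1/2$.

## 5 Examples

The table applies Theorem 4.1 to the standard indices of order $s$.

| Index | Measure $\xi$ | Faithful for all $d$? |
|---|---|---|
| Banzhaf, Möbius | point mass at $1/2$, at $0$ | yes |
| FSI | $\mathrm{Beta}(s,s)$ | yes |
| STI | $\mathrm{Beta}(1,s)$ | yes |
| Chaining index [14] | $\mathrm{Beta}(s,1)$ | yes |
| SII | $\mathrm{Beta}(1,1)$ | exactly for $s\le2$ |

**STI.** Let $d=4$, $s=2$ and $\nu=z_1z_2z_3$. By symmetry, the fit in Corollary 4.3 gives a value $x$ to the pairs in $\{1,2,3\}$ and a value $y$ to the other pairs. The constraint at $D$ is $x+y=1/3$. The loss is
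$$3x^2+3y^2+(1-3x)^2+3(x+2y)^2=\tfrac23+18y^2 .$$
Its minimum is at $x=1/3$, $y=0$, which are the STI scores.

**SII.** For $d=5$ and $s=3$, the sums of $\gamma_S$ over the six layers are $\frac13(-1,2,-1,1,-2,1)$. This sequence changes sign five times. A cubic fit permits only three changes (Lemma A.2).

## 6 Limitations

Theorem 4.1 concerns indices given by one measure $\xi$ for all numbers of players. It does not classify arbitrary signed weights $m$ at a fixed $d$. Our losses are weighted sums of squared residuals, so general quadratic forms are not covered. Proposition 4.9, unlike Theorems 4.1 and 4.5, assumes size-dependent weights. All results concern exact optimization problems, and we report no experiments or sampling guarantees.

## 7 Conclusion

We determined which cardinal-probabilistic interaction indices are leading coefficients of WLS fits. They are given by point masses and an explicit set of Beta laws, which includes STI and excludes SII beyond pairs. SII of any order nevertheless solves a constrained WLS problem, and both KernelSHAP-IQ conjectures are true.

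**Future work.** Corollary 4.3 and Theorem 4.7 suggest new regression estimators for STI and SII, whose accuracy remains to be evaluated. It would also be useful to find axioms that distinguish the indices of Theorem 4.4.

# Appendix

**Organisation of the Appendix.** Appendix A collects properties of the weights and three lemmas on WLS fits. Appendix B proves the results of Section 4.

## A Auxiliary Results

Since $\prod_{i\in S}(z_i-p)=(1-p)^\ell(-p)^{s-\ell}$, Theorem 3.2 gives
$$\gamma_S(T)=\int p^{t-s}(1-p)^{d-t-s}\prod_{i\in S}(z_i-p)\,d\xi(p).\tag{3}$$
This holds for $T\in\mathcal T_s$, and for all $T$ if $\xi(\{0,1\})=0$. The layer sums $c(t)=\sum_{|T|=t}\gamma_S(T)$ do not depend on $S$, and
$$\sum_tc(t)x^t=(x-1)^s\sum_{u=0}^{d-s}\binom{d-s}{u}m(u)x^u.\tag{4}$$

We use two further facts.

*Symmetrization.* The average of $z_R$ over layer $t$ is $\binom t{|R|}/\binom d{|R|}$. Hence the layer averages of an element of $\mathcal A_s$ form a polynomial in $t$ of degree at most $s$.

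*Complementation.* Replacing $T$ by $D\setminus T$ reflects $\xi$ about $1/2$, and multiplies both the index and the leading coefficients by $(-1)^s$. Reflection therefore preserves faithfulness, and it reverses the sequence $c$ up to a global sign.

**Lemma A.1 (Large weights).** Let $E_0,E_1$ be convex quadratic functions, with $E_0$ bounded below and $E_0+E_1$ strictly convex. As $M\to\infty$, the minimizer $x_M$ of $ME_0+E_1$ converges to the unique minimizer $x^*$ of $E_1$ on $\arg\min E_0$.

*Proof.* Normalize $\min E_0=0$. For $M\ge1$,
$$(E_0+E_1)(x_M)\le ME_0(x_M)+E_1(x_M)\le E_1(x^*).$$
Thus $x_M$ is bounded, $E_0(x_M)=O(1/M)$, and $E_1(x_M)\le E_1(x^*)$. So every limit point is $x^*$. ∎

**Lemma A.2 (Necessary conditions).** Let $I^\xi$ be faithful on $d$ players.

(a) The sequence $c(0),\dots,c(d)$ has at most $s$ sign changes, ignoring zeros.

(b) There is a nonzero $v:\{0,\dots,d\}\to[0,\infty)$ such that $v(t)\gamma_S\in\mathcal A_s$ for all $S$.

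*Proof.* Equip games with the inner product weighted by $w_j$. Let $q_S^j\in\mathcal A_s$ represent the functional on $\mathcal A_s$ that extracts the coefficient of $z_S$. The fit is an orthogonal projection, so $L_{w_j}\nu(S)=\sum_Tw_j(T)q_S^j(T)\nu(T)$. By Theorem 3.2,
$$w_j(T)\,q_S^j(T)\to\gamma_S(T)\qquad\text{for all }S,T.$$

(a) By symmetry, $\sum_S\gamma_S(T)=c(t)\binom ds/\binom dt$. For large $j$, the function $\sum_Sq_S^j$ therefore has the sign of $c(t)$ throughout every layer with $c(t)\ne0$. So does its layer average, which is a polynomial of degree at most $s$.

(b) Rescale so that $\min_Tw_j(T)=1$. Along a subsequence, $1/w_j\to v\ge0$ with $\max v=1$. Then $q_S^j\to v\gamma_S$, so $v\gamma_S\in\mathcal A_s$ for all $S$. This condition is linear in $v$ and invariant under permutations of the players. Averaging $v$ over all permutations proves the claim. ∎

**Lemma A.3 (Sufficient condition).** Let $v\ge0$ satisfy $v\gamma_S\in\mathcal A_s$ for all $S$. Put $Z=\{T:v(T)=0\}$ and let $\kappa>0$ on $Z$. Let $g$ be the limit, as $M\to\infty$, of the fits with weights $M\kappa$ on $Z$ and $1/v$ elsewhere. Then $e=\nu-g$ satisfies
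$$I^\xi_\nu(S)-I^\xi_g(S)=\sum_{T\in Z}\gamma_S(T)e(T).$$

*Proof.* By Lemma A.1, $g$ minimizes $\sum_{T\notin Z}e(T)^2/v(T)$ among the minimizers of $\sum_{T\in Z}\kappa(T)e(T)^2$. Adding a multiple of $v\gamma_S$ to $g$ changes nothing on $Z$. Differentiating in this direction gives $\sum_{T\notin Z}\gamma_S(T)e(T)=0$. Now apply Theorem 3.2 to $e$. ∎

## B Proofs

### B.1 Proof of Theorem 4.2 and of (3) ⇒ (1) in Theorem 4.1

If $d=s$, every game lies in $\mathcal A_s$, and equation (1) proves both claims. Assume $d>s$.

**Point masses.** For a point mass at $p\in(0,1)$, take $v=p^{-t}(1-p)^{t-d}$. Equation (3) shows that $v\gamma_S\in\mathcal A_s$, and Lemma A.3 applies with $Z=\emptyset$. The cases $p\in\{0,1\}$ follow because a limit of faithful indices is faithful.

**The kernel for Beta laws.** Let $a,b\in\Lambda_s$ and $a+b\ge s$. Put $\alpha=t+a-s$ and $\beta=d-t+b-s$, so that $\sigma=\alpha+\beta$ does not depend on $T$. Let $v=1/(\Gamma(\alpha)\Gamma(\beta))$, with value zero at the poles. Each of $\alpha,\beta$ is positive or an integer, so $v\ge0$.

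We have $m(t-\ell)=C\,\Gamma(\alpha+s-\ell)\Gamma(\beta+\ell)$ for a constant $C>0$, and both arguments are positive. Hence
$$\frac{v\gamma_S}{C}=(-1)^{s-\ell}\alpha^{(s-\ell)}\beta^{(\ell)}=\sum_{r=0}^s(-1)^{s-r}\binom{\ell}{r}\,\alpha^{(s-r)}(\sigma+s-r)^{(r)}.$$
For $\alpha,\beta>0$, the second equality follows by expanding $\sigma^{(s)}\,\mathbb E[(1-p)^\ell(-p)^{s-\ell}]$ in powers of $p\sim\mathrm{Beta}(\alpha,\beta)$. Both sides are polynomials in $\alpha,\beta$, so it holds in general. In the variables $z_i$, the factor $\binom\ell r$ has degree $r$ and $\alpha$ has degree one. Therefore $v\gamma_S\in\mathcal A_s$.

The set $Z$ consists of the layers $t\le i$ and $t\ge d-j$. Here $i=s-a$ if $a\le s$ and $i=-1$ otherwise, and $j$ is defined in the same way from $b$. We have $i,j\le s-1$ and $i+j\le s<d$. Moreover, $i+j=s$ exactly when $a+b=s$.

**The residual on $Z$.** Take $\kappa$ to depend only on $t$. The residual $e$ of Lemma A.3 is $\kappa$-orthogonal on $Z$ to all of $\mathcal A_s$.

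Let $1\le r\le i$, $|R|=r-1$, and let $x,y\notin R$ be distinct. The polynomial
$$z_R\,(z_x-z_y)\prod_{k=r+1}^{i}(t-k)\prod_{k=1}^{j}(t-d+k)$$
has degree at most $i+\max(j,0)\le s$. On $Z$, it takes opposite nonzero values at $R\cup\{x\}$ and $R\cup\{y\}$ and vanishes elsewhere. So $e$ agrees on these two sets, and hence is constant on layer $r$. By complementation, $e$ is constant on every layer of $Z$.

Write $e(t)$ for these constants. Orthogonality to polynomials in $t$ gives
$$\sum_{\text{layers }t\text{ of }Z}\binom dt\kappa(t)e(t)P(t)=0\qquad\text{whenever }\deg P\le s.\tag{5}$$

**The case $a+b>s$.** Here $Z$ has $i+j+2\le s+1$ layers, so (5) forces $e=0$ on $Z$. Thus the constraints of Theorem 4.2 are feasible, and $g$ is the constrained minimizer by Lemma A.1. Lemma A.3 and equation (1) identify its leading coefficients.

**The case $a+b=s$.** Now $Z$ has $s+2$ layers, including $0$ and $d$. By (5), the vector $\binom dt\kappa(t)e(t)$ is a multiple of the divided-difference vector $\chi(t)=\prod_{t'\ne t}(t-t')^{-1}$, where $t'$ runs over the layers of $Z$. The error in Lemma A.3 is therefore a multiple of
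$$\sum_{\text{layers }t\text{ of }Z}\frac{c(t)\chi(t)}{\binom dt\kappa(t)}.$$
By (4), $c(d)>0$ and $c(0)$ has sign $(-1)^s$. Also $\chi(d)>0$, and $\chi(0)$ has sign $(-1)^{s+1}$. The sum thus has terms of both signs, so some positive $\kappa$ makes it vanish. This choice depends on neither $\nu$ nor $S$. ∎

### B.2 Proof of (2) ⇒ (3) in Theorem 4.1

The implication (1) ⇒ (2) is trivial, so this completes the theorem. Suppose that $\xi$ is not a point mass and that $I^\xi$ is faithful for infinitely many $d$.

If $\xi$ is supported on $\{0,1\}$, the polynomial (4) is $(x-1)^s\big(\xi(\{0\})+\xi(\{1\})x^{d-s}\big)$. For $d>2s$ its coefficients have at least $2s$ sign changes, contradicting Lemma A.2(a). Hence $\xi((0,1))>0$, and all $m(u)$ are positive. Fix $d\ge3s$ for which the index is faithful, and take $v$ from Lemma A.2(b).

**Step 1: $v$ does not vanish on all middle layers.** Fixing $T\cap S$ in $v\gamma_S$ and symmetrizing shows that
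$$P_\ell(u)=v(u+\ell)\,m(u),\qquad0\le u\le d-s,$$
agrees with a polynomial of degree at most $s$. If $v$ vanished on $\{s,\dots,d-s\}$, then $P_0$ and $P_s$ would each have $d-2s+1>s$ zeros. Both would vanish identically, and so would $v$, a contradiction.

**Step 2: the posterior mean is affine.** Put $n=d-2s$. Match each $i\in S$ with its own partner $i'\notin S$, and substitute $z_{i'}=1-z_i$. This does not increase degrees. If $u$ of the remaining $n$ players lie in $T$, then $t=s+u$, and (3) gives
$$v\gamma_S=v(s+u)\int p^u(1-p)^{n-u}\prod_{i\in S}(z_i-p)\,d\xi(p).$$
For $R\subseteq S$, the coefficient of $z_R$ has degree at most $s-|R|$ in the remaining variables. Define
$$\omega(u)=\int p^u(1-p)^{n-u}d\xi,\qquad\eta(u)=\int p^{u+1}(1-p)^{n-u}d\xi.$$
Taking $R=S$ shows that $v(s+u)\omega(u)$ is constant, and the constant is positive by Step 1. Taking $|R|=s-1$ shows that $v(s+u)\eta(u)$ is affine in $u$. Thus there are $\lambda_0,\lambda_1$ with
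$$\eta(u)=(\lambda_0+\lambda_1u)\,\omega(u),\qquad0\le u\le n.$$

**Step 3: $\xi$ is a Beta law.** Let $\rho_k=\int p^kd\xi$. Multiply the last equation by $\binom nu u(u-1)\cdots(u-k+1)$ and sum over $u$. The factorial moments of the binomial distribution give
$$\rho_{k+1}=(\lambda_0+\lambda_1k)\rho_k+\lambda_1(n-k)\rho_{k+1},\qquad0\le k\le n.$$
If $\lambda_1=0$, then $\rho_2=\rho_1^2$ and $\xi$ is a point mass. So we may set $a=\lambda_0/\lambda_1$ and $\tau=1/\lambda_1-n$, and obtain
$$(\tau+k)\rho_{k+1}=(a+k)\rho_k,\qquad0\le k\le n.$$
The equations for $k=0,1$ give $\tau=(\rho_1-\rho_2)/(\rho_2-\rho_1^2)>0$ and $a=\tau\rho_1\in(0,\tau)$. These values do not depend on $d$. Since $d$ can be arbitrarily large, the recursion holds for all $k$. It is the moment recursion of $\mathrm{Beta}(a,b)$ with $b=\tau-a$, and moments determine a measure on $[0,1]$.

**Step 4: $a,b\in\Lambda_s$.** By Step 2, for $s\le u\le d-s$ the value $P_0(u)$ is a fixed positive multiple of $m(u)/\omega(u-s)$. Evaluating the Beta integrals gives
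$$P_0(u)=C'\,(u+a-s)^{(s)},\qquad C'>0.$$
Both sides have degree at most $s$ and agree at more than $s$ points, so they agree for all $0\le u\le d-s$. Suppose that $a<s$ is not an integer. At $u=\lfloor s-a\rfloor$, the first factor is negative and all others are positive. This contradicts $v\ge0$. Hence $a\in\Lambda_s$, and $b\in\Lambda_s$ by complementation.

**Step 5: $a+b\ge s$.** Otherwise $a$ and $b$ are integers smaller than $s$. For fixed $u$, we have $\binom{d-s}um(u)/m(0)\to a^{(u)}/u!$ as $d\to\infty$. By (4), for fixed $t$,
$$\frac{c(t)}{m(0)}\to[x^t]\,(x-1)^s(1-x)^{-a}=(-1)^{s+t}\binom{s-a}{t}.$$
For large $d$, the first $s-a+1$ terms of $c$ therefore alternate strictly in sign. By complementation, so do the last $s-b+1$. This gives at least $2s-a-b>s$ sign changes, contradicting Lemma A.2(a). ∎

### B.3 Proof of Corollary 4.3

Take $(a,b)=(1,s)$ in Theorem 4.2. The weight is infinite for $t<s$ and $t=d$. Otherwise it equals $(t-s)!\,(d-t-1)!$, which is proportional to the stated kernel. The leading coefficients are the top-order STI scores.

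Since $g=\nu$ on sets of size less than $s$, the coefficient of $z_R$ for $|R|<s$ is $\delta_R^g(\emptyset)=\delta_R^\nu(\emptyset)$. This is the definition of the lower-order STI scores [18]. ∎

### B.4 Proof of Theorem 4.4

The fit is linear in $\nu$ and commutes with permutations. It is exact at $\emptyset$ and $D$, which gives efficiency. For $R\supseteq S$, the score of $S$ in the game $z_R$ is the moment of order $|R|-s$ of $\mathrm{Beta}(a,b)$. The first two moments determine $(a,b)$, so the indices are distinct for $d\ge s+2$.

For the dummy axiom, suppose that player $i$ has a constant marginal contribution. Subtracting a multiple of $z_i$, we may assume that $\nu$ does not depend on $i$. We must show that the fit does not depend on $i$. This is clear for $d=s$, so let $d>s$.

Let $g$ be the fit on $D\setminus\{i\}$, with residual $e$ and constraint set $Z'$. Extended so as to ignore $i$, it satisfies the constraints on $D$. To prove that it is optimal, take any $q\in\mathcal A_s$ that vanishes on the constraint set $Z$ of $D$. For $T\subseteq D\setminus\{i\}$, put $\alpha=t+a-s$, $\beta=d-1-t+b-s$ and
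$$\bar q(T)=\beta\,q(T)+\alpha\,q(T\cup\{i\})=(\alpha+\beta)\,q(T)+\alpha\,\delta^q_{\{i\}}(T).$$
The second expression shows that $\bar q$ has degree at most $s$.

Next, $\bar q$ vanishes on $Z'$. If $\alpha<0$, both $T$ and $T\cup\{i\}$ lie in $Z$. If $\alpha=0$, then $T\in Z$ and the other term has coefficient zero. The case $\beta\le0$ is symmetric.

Since $e=0$ on $Z'$, pairing $T$ with $T\cup\{i\}$ gives
$$\sum_{T\subseteq D,\ T\notin Z}w(t)e(T)q(T)=\sum_{T\subseteq D\setminus\{i\},\ T\notin Z'}\Gamma(\alpha)\Gamma(\beta)\,e(T)\bar q(T)=0,$$
by the optimality of $g$ on $D\setminus\{i\}$. Hence $g$ is also the fit on $D$. ∎

### B.5 Proof of Theorem 4.5

For $s\le2$, apply Theorem 4.1. For $d\le s+1$, SII coincides with the Banzhaf index, which is faithful.

Now let $s\ge3$ and $h=d-s+1\ge3$. By (4), $h\sum_tc(t)x^t=(x-1)^{s-1}(x^h-1)$, so
$$h\,c(t)=(-1)^{s-t}\left[\binom{s-1}{t}-(-1)^h\binom{s-1}{t-h}\right].$$
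If $h=3$, the bracket is positive for all $0\le t\le d$, and there are $d>s$ sign changes.

Let $h\ge4$. If $t\le s-1$ and $t<d/2$, then $t$ is strictly closer to $(s-1)/2$ than $t-h$ is, so the bracket is positive. Thus the first $r=\min(s,\lceil d/2\rceil)$ terms alternate strictly. By complementation, so do the last $r$ terms, and the two blocks are disjoint. There are at least $2r-2\ge\min(2s-2,d-2)>s$ sign changes.

In both cases, Lemma A.2(a) shows that SII is not faithful. ∎

### B.6 Proof of Theorems 4.6 and 4.7

Write $I=I^{\rm SII}$ and $N=d-2s+1$.

**The middle weights lie in $H$.** Let $|R|=s-1$. Comparing weights shows that $I_\nu(R\cup\{i\})$ is the SV of $i$ in the game $\delta_R^\nu$ on $D\setminus R$. By efficiency of the SV, $I_\nu$ satisfies (2). The right side of (2) involves no coalition of $\mathcal T_s$. Taking $\nu$ to be the indicator of one $T\in\mathcal T_s$ gives $\gamma(T)\in H$. This is a local form of the s-efficiency of [6].

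**Pairing with $H$.** Let $\psi\in H$. By double counting, $\sum_{S\supseteq R}\psi(S)=0$ for every $|R|<s$. Expanding the product therefore gives
$$\sum_S\psi(S)\prod_{i\in S}(z_i-p)=U\psi(T)\qquad\text{for every }p.$$
At $p=1$, this says that $U\psi(T)=(-1)^sU\psi(D\setminus T)$. Since $U\psi$ vanishes for $t<s$, it vanishes everywhere outside $\mathcal T_s$.

On $\mathcal T_s$, we have $\int_0^1p^{t-s}(1-p)^{d-t-s}dp=\mu_s(t)/N$. So (3) yields
$$\langle\psi,\gamma(T)\rangle=\begin{cases}\mu_s(t)\,U\psi(T)/N,&T\in\mathcal T_s,\\0,&T\notin\mathcal T_s.\end{cases}\tag{6}$$
Both sides of the identity in Theorem 4.6 lie in $H$. By (6), they have the same inner product with every $\psi\in H$. This proves Theorem 4.6.

**Optimality.** By (6) and Theorem 3.2, every game $y$ and every $\psi\in H$ satisfy
$$\sum_{T\in\mathcal T_s}\mu_s(t)\,y(T)\,U\psi(T)=N\langle\psi,I_y\rangle.\tag{7}$$
Equation (1) gives $I_{U\phi}=\phi$ for every $\phi$. In particular,
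$$\sum_{T\in\mathcal T_s}\mu_s(t)\,U\psi(T)^2=N\|\psi\|^2.\tag{8}$$
The feasible set of (2) is $I_\nu+H$. The game $y=\nu-UI_\nu$ has $I_y=0$. In the expansion of $E(I_\nu+\psi)$, the cross term therefore vanishes by (7), and the quadratic term is $N\|\psi\|^2$ by (8). This proves Theorem 4.7. ∎

### B.7 Proof of Theorem 4.8

We keep the notation of Appendix B.6. By the definition of $X_s$,
$$X_s\phi=\sum_{1\le|R|\le s}B_{s-|R|}\Big(\sum_{S\supseteq R}\phi(S)\Big)z_R.\tag{9}$$
So $X_s$ is injective, and $X_s=U$ on $H$.

We claim that $X_s\phi$ vanishes outside $\mathcal T_s$ if and only if $\phi\in H$. The "if" part was shown in Appendix B.6. For the converse, let $s\ge2$. A game that vanishes on all sets of size less than $s$ has no monomials of degree less than $s$. Since $B_1\ne0$, the terms of (9) with $|R|=s-1$ give $\phi\in H$. For $s=1$, evaluate at $T=D$.

**Proof of (C1).** For any vector $f$, the vector $(X_s^\top W_sX_s)^{-1}f$ minimizes
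$$M\sum_{T\notin\mathcal T_s}X_s\phi(T)^2+\sum_{T\in\mathcal T_s}\mu_s(t)X_s\phi(T)^2-2\langle f,\phi\rangle .$$
By Lemma A.1, the claim and (8), it converges to the minimizer of $N\|\phi\|^2-2\langle f,\phi\rangle$ on $H$. This minimizer is $\Pi f/N$, so the limiting matrix is $\Pi/N$.

Apply Theorem 4.6 to $T=S'$. Since $\mu_s(s)=1$, column $S'$ of $\Pi/N$ equals $\gamma(S')$. Its entries are $(-1)^{s-|S\cap S'|}m(s-|S\cap S'|)$, where $m(u)=\frac1{d-s+1}\binom{d-s}{u}^{-1}$. This is (C1).

**Proof of (C2).** The vector $X_s^\top W_sy_s^+$ does not depend on $M$. The limit in (C2) is therefore $\Pi X_s^\top W_sy_s^+/N$. Since $X_s=U$ on $H$, row $T$ of $X_s$ has the same projection as $(\mathbf 1(S\subseteq T))_S$. By Theorem 4.6, the limit equals $\sum_{T\in\mathcal T_s}y_s(T)\gamma(T)$.

By Theorem 3.2, the right side of (C2) is thus $I_{y_s}$. Finally, $\nu-y_s\in\mathcal A_{s-1}$, so $I_{y_s}=I_\nu$ by equation (1). ∎

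### B.8 Proof of Proposition 4.9

Choose $s-2$ disjoint pairs $(x_k,x_k')$ of players, and let $J=\prod_k(z_{x_k}-z_{x_k'})$. There remain $n=d-2s+4\ge7$ players. Let $u$ count those in $T$, and define $\psi$ by $U\psi=J\binom u2$.

We have $\sum_S\psi(S)=0$. By (9), $X_s\psi$ is then obtained by replacing each $z_i$ with $z_i+B$ in the multilinear form of $U\psi$, and afterwards each power $B^j$ with $B_j$. This leaves $J$ unchanged and gives
$$X_s\psi=J\,q(u),\qquad q(u)=\binom u2-\frac{(n-1)u}{2}+\frac16\binom n2=\frac{n(n-1)}{12}-\frac{u(n-u)}2 .$$
Here $q(u)=q(n-u)$, $\sum_{u=0}^nq(u)=0$, and $q(0)>q(1)=(n-1)(n-6)/12>0$.

Let $f(u)=(q(0)+q(1))/2$ for $u\in\{0,1,n-1,n\}$, and $f(u)=q(u)$ otherwise. Then $\sum_uf(u)=0$ and $fq\ge q^2/2$. Take $\nu=J\,f(u)$, which vanishes at $\emptyset$.

This game changes sign when the two members of a pair are swapped. It is invariant under permutations of the remaining players. Its SII vectors inherit both symmetries, so they are supported on sets that contain exactly one member of each pair.

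For $R=\{x_1,\dots,x_{s-2}\}$, we have $\delta_R^\nu=f(u)$. Put $F(p)=\sum_u\binom nuf(u)p^u(1-p)^{n-u}$. The scores of orders $s-2$, $s-1$ and $s$ are then multiples of $\int_0^1F$, $\int_0^1F'$ and $\int_0^1F''$. These integrals are proportional to
$$\sum_uf(u),\qquad f(n)-f(0),\qquad f(n)-f(n-1)-f(1)+f(0),$$
and all three vanish. Hence all SII scores of orders $1,\dots,s$ are zero, and $y_s=\nu$.

For positive weights $w(t)$, the regression solution is unique, so it has the same symmetries as $\nu$. It therefore equals $\theta\psi$ for some $\theta$, and the normal equation gives
$$\theta=\frac{\sum_Tw(t)J^2f(u)q(u)}{\sum_Tw(t)J^2q(u)^2}\ge\frac12 .$$
Since $\psi$ has an entry equal to $1$, the claim follows. ∎
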